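\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cc}{\mathcal{C}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\newcommand{\appsection}[1]{\refstepcounter{section}%
  \section*{Appendix \Alph{section}: #1}}

\title{Cayley Distributions Without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Bayesian sheaf neural networks draw their rotations from the \emph{Cayley distributions} on $SO(n)$, whose density was computed by Gillespie, Bou Hamdan, Schizas, Boothe and Maroulas. Their proof, like the derivations of the same kernel in scattering theory, rests on the Jacobian of a nonlinear map and a change of variables on a manifold. We give a short proof in which nothing is differentiated. It compares orthogonal matrices that differ by one reflection, and it uses Cramer's rule, one linear substitution in $\bbr^n$, and the uniqueness of Haar measure. It covers all dimensions and all parameter values, and it gives the exact normalizing constant.

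\vspace{1em}
\noindent\textbf{Keywords:} Cayley transform, Haar measure, reflection, adjugate matrix, Poisson kernel.

\section{Introduction}
Variational inference over rotations calls for distributions that are easy to sample and have an explicit density. Gillespie et al.\ \cite{bsnn} construct such a family for the restriction maps of a sheaf neural network. They send a uniform rotation to a skew-symmetric matrix by the inverse Cayley transform, shrink that matrix, and transform back. Their Theorem~1 states that the result, translated by $M\in SO(n)$, has density
\[
(1-\kappa^2)^{n(n-1)/2}\det(PM^\T-\kappa I)^{1-n},
\]
where $\kappa$ controls the shrinkage. This formula is what makes the Kullback--Leibler term of their loss computable.

In this paper we prove the formula by symmetry. We divide the distribution by its claimed density and show that the resulting measure is invariant under every reflection, so that it must be a multiple of Haar measure.

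\textbf{The proof makes two simplifications.}
\begin{enumerate}
\item It needs \textbf{no calculus on the group}. There are no charts, tangent spaces, volume forms or Hausdorff measures. The exponent $n-1$ comes from the identity $\det\adj B=(\det B)^{n-1}$.
\item It \textbf{evaluates no integral or volume}. The symmetry $P\mapsto -P$ shows that the one unknown constant is its own reciprocal.
\end{enumerate}

\subsection{Related Work}
The proof in \cite{bsnn} identifies Haar measure with a Hausdorff measure, applies the area formula, and inserts the Jacobian of the Cayley transform, which is quoted from Le\'on, Mass\'e and Rivest \cite{leon}.

The density is also a special case of a known real analogue of Hua's Poisson kernel \cite{hua}. B\'eri \cite[Eq.~(31), class D]{beri} found, up to a constant, the density of a linear fractional image of Haar measure on $SO(n)$, with a matrix in place of the scalar $\kappa$. Marciani, Schomerus and Beenakker \cite[Eq.~(A21)]{msb} include the constant. Both papers compute a Jacobian. So does Neretin \cite[Lemma~3.17]{neretin} for the unitary group, after using the chain rule to reduce to the identity element. B\'eri's argument, specialized to scalar $\kappa$, is the simplest earlier proof that we know, and we compare with it in Section~\ref{sec:compare}.

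Several of our ingredients are borrowed. That linear fractional maps preserve rank-one differences is a basic fact of Hua's geometry of matrices, surveyed in \cite{wan}. Reflections are a standard way to build Haar measure \cite{ds}, and Bourgade, Nikeghbali and Rouault \cite{bnr} combine them with multilinearity to study $\det(I-P)$ and Haar measure weighted by its powers. Verifying invariance through an auxiliary variable and an involution is a familiar device in Markov chain Monte Carlo \cite{green}. What we add is the lift by the adjugate in Proposition~\ref{prop:commute} and the resulting proof, which we have not seen elsewhere.

\subsection{Overview}
Section~\ref{sec:prelim} collects the textbook facts that we use. Section~\ref{sec:main} states the theorem and the two propositions behind it, and compares the argument with earlier ones. Section~\ref{sec:end} concludes. The proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:null} checks that the definition of the Cayley distribution makes sense.

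\section{Preliminaries}\label{sec:prelim}
Throughout, $n\geq1$, matrices are real and $n\times n$, and $\im B$ is the column space of $B$.

\subsection{Cayley Transform}
\begin{definition}
The \emph{Cayley transform} of a skew-symmetric matrix $A$ is $C(A)=(I-A)^{-1}(I+A)$.
\end{definition}
The map $C$ is a bijection from the skew-symmetric matrices onto $\{P\in SO(n):\det(I+P)\neq0\}$, with inverse $P\mapsto(P-I)(I+P)^{-1}$.

\subsection{Reflections and Haar Measure}
\begin{definition}
The \emph{reflection} along a nonzero vector $v\in\bbr^n$ is $R_v=I-2vv^\T/\|v\|^2$.
\end{definition}
Every element of $O(n)$ is a product of at most $n$ reflections. For $P,Q\in O(n)$ and $v\neq0$,
\begin{equation}\label{eq:refl}
Q=R_vP\quad\Longleftrightarrow\quad \im(P-Q)=\bbr v.
\end{equation}
Indeed, put $R=QP^\T$. Then $\im(P-Q)=\im(I-R)$ is the orthogonal complement of the fixed space of $R$, and $R_v$ is the only orthogonal matrix with fixed space $v^\perp$.

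Let $\mu$ be the Haar probability measure on $O(n)$. It is invariant under left and right multiplication, and every finite left-invariant Borel measure on $O(n)$ is a multiple of it. The normalized Haar measure on $SO(n)$, or uniform distribution, is the restriction of $2\mu$.

\subsection{Adjugate Matrices}
\begin{definition}
The \emph{adjugate} of an invertible matrix $B$ is $\adj B=(\det B)B^{-1}$.
\end{definition}
Thus $\det\adj B=(\det B)^{n-1}$. By Cramer's rule, the $i$th entry of $(\adj B)v$ is the determinant of $B$ with its $i$th column replaced by $v$. Adding multiples of $v$ to the other columns does not change this determinant. Hence, for invertible $B$ and $B'$,
\begin{equation}\label{eq:cramer}
\im(B-B')\subseteq\bbr v\quad\Longrightarrow\quad(\adj B)v=(\adj B')v.
\end{equation}

\section{Cayley Distributions via Reflections}\label{sec:main}

\subsection{Problem Statement}
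\begin{definition}[\cite{bsnn}]\label{def:cayley}
For $M\in SO(n)$ and $0\leq\kappa<1$, the \emph{Cayley distribution} $\cc_n(M,\kappa)$ is the law of
\[
Y=C\Big(\frac{1-\kappa}{1+\kappa}\,C^{-1}(X)\Big)M,\qquad X\text{ uniform on }SO(n).
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 1]{bsnn}}]\label{thm:main}
With respect to normalized Haar measure on $SO(n)$, the density of $\cc_n(M,\kappa)$ is
\[
f_n(P;M,\kappa)=(1-\kappa^2)^{n(n-1)/2}\det(PM^\T-\kappa I)^{1-n}.
\]
\end{theorem}
Appendix~\ref{app:proofs} deduces the theorem from the two propositions below.

\subsection{An Auxiliary Vector}\label{sec:aux}
We work with pairs $(P,v)$, where $P\in O(n)$ and $v\in\bbr^n\setminus\{0\}$. Let $\lambda$ be Lebesgue measure on $\bbr^n\setminus\{0\}$. The involution
\[
\tau(P,v)=(R_vP,\,v)
\]
encodes all reflections at once, and so it detects Haar measure.

\begin{proposition}\label{prop:haar}
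A finite Borel measure $\nu$ on $O(n)$ is a multiple of $\mu$ if and only if $\tau$ preserves $\nu\otimes\lambda$.
\end{proposition}

Now fix $\kappa\in[0,1)$. For $P\in O(n)$ the matrix $I+tP$ is invertible whenever $|t|<1$, so its determinant is positive by continuity in $t$. Set
\[
\varphi(P)=(P+\kappa I)(I+\kappa P)^{-1},\qquad B_P=\frac{I+\kappa P}{\sqrt{1-\kappa^2}}.
\]
The two factors of $\varphi(P)$ commute. The matrix $\varphi(P)$ is orthogonal because $\|Px+\kappa x\|=\|x+\kappa Px\|$ for all $x$, and $\det\varphi(P)=\det P$ because $P+\kappa I=P(I+\kappa P)^\T$. We will see that $Y=\varphi(X)M$ in Definition~\ref{def:cayley}. The key step is to lift $\varphi$ to pairs.

\begin{proposition}\label{prop:commute}
The map $\Phi(P,v)=\big(\varphi(P),\,(\adj B_P)v\big)$ commutes with $\tau$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:proofs}. Together they explain the theorem. The image of $\mu\otimes\lambda$ under $\Phi$ is again preserved by $\tau$. Since $\Phi$ is linear in $v$, this image has the form $\nu\otimes\lambda$, so it is a multiple of $\mu\otimes\lambda$. Up to a constant, then, $\varphi$ compresses Haar measure by the same factor $(\det B_P)^{n-1}$ by which $\adj B_P$ expands Lebesgue measure.

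\subsection{Comparison with Earlier Proofs}\label{sec:compare}
In our notation, the argument of \cite{beri} starts from the differential identity
\[
\varphi(P)^\T d\varphi(P)=(B_P^{-1})^\T\,(P^\T dP)\,B_P^{-1}.
\]
It then needs three further results: the description of Haar measure as the volume element of the form $P^\T dP$, the change of variables theorem on manifolds, and the determinant of $A\mapsto B^\T AB$ on skew-symmetric matrices, which \cite{beri} obtains from a singular value decomposition. Once these are granted, that argument is also brief. Our simplification is that the differential identity and all three results can be dropped, and that the two propositions replacing them take a few lines each. Table~\ref{tab:compare} lists what each proof uses.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Gillespie et al.\ \cite{bsnn} & B\'eri \cite{beri} & This paper\\
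\midrule
Haar measure as & Hausdorff measure & Riemannian volume & invariant measure\\
Map differentiated & Cayley transform & linear fractional map & none\\
Substitution & area formula & nonlinear, on $SO(n)$ & linear, in $\bbr^n$\\
Exponent $n-1$ from & Jacobian in \cite{leon} & congruence on $\mathfrak{so}(n)$ & $\det\adj B$\\
\bottomrule
\end{tabular}
\caption{Ingredients of three derivations of the density.}
\label{tab:compare}
\end{table}

\section{Conclusion and Future Directions}\label{sec:end}
The density of the Cayley distribution follows from the way a linear fractional map acts on two orthogonal matrices that differ by a reflection. The argument uses the fact that a real reflection is determined by its direction. A complex reflection also carries a phase, and it would be interesting to find an equally short treatment of the Poisson kernel on the unitary group.

\clearpage
\appendix
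\appsection{Proofs for Section \ref{sec:main}}\label{app:proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:haar}}]
By Fubini's theorem and left invariance, $\tau$ preserves $\mu\otimes\lambda$. Conversely, suppose that $\tau$ preserves $\nu\otimes\lambda$, and let $g$ be continuous on $O(n)$. The continuous function $v\mapsto\int g(R_vP)\,\nu(dP)$ then has average $\int g\,d\nu$ over every ball in $\bbr^n\setminus\{0\}$, so it equals $\int g\,d\nu$ everywhere. Thus $\nu$ is left-invariant under all reflections, and hence under $O(n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:commute}}]
Let $Q=R_vP$ and $w=(\adj B_P)v$, so that $\im(P-Q)=\bbr v$. We have
\[
B_P\big(\varphi(P)-\varphi(Q)\big)B_Q
=\frac{(P+\kappa I)(I+\kappa Q)-(I+\kappa P)(Q+\kappa I)}{1-\kappa^2}=P-Q.
\]
Hence $\im(\varphi(P)-\varphi(Q))=\bbr B_P^{-1}v=\bbr w$, and Eq.~\eqref{eq:refl} gives $\varphi(Q)=R_w\varphi(P)$. Since $B_P-B_Q$ is a multiple of $P-Q$, Eq.~\eqref{eq:cramer} gives $(\adj B_Q)v=w$. Therefore $\Phi(\tau(P,v))=(R_w\varphi(P),w)=\tau(\Phi(P,v))$.
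\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Define a positive continuous function on $O(n)$ by
\[
h(P)=(\det B_{-P})^{1-n}=(1-\kappa^2)^{n(n-1)/2}\det(I-\kappa P)^{1-n}.
\]
Since $(I+\kappa P)(I-\kappa\varphi(P))=I+\kappa P-\kappa(P+\kappa I)=(1-\kappa^2)I$, we have $B_{-\varphi(P)}=B_P^{-1}$, and so
\begin{equation}\label{eq:h}
\det\adj B_P=(\det B_P)^{n-1}=h(\varphi(P))=1/h(-P).
\end{equation}

Let $\rho$ be the image of $\mu$ under $\varphi$, and define $\nu$ by $d\nu=d\rho/h$. For Borel $F\geq0$, the linear substitution $w=(\adj B_P)v$ at fixed $P$ gives
\[
\iint F(\Phi(P,v))\,dv\,\mu(dP)
=\iint\frac{F(\varphi(P),w)}{h(\varphi(P))}\,dw\,\mu(dP)
=\int F\,d(\nu\otimes\lambda).
\]
Thus $\Phi$ carries $\mu\otimes\lambda$ to $\nu\otimes\lambda$. The map $\tau$ preserves the first measure and commutes with $\Phi$, so it preserves the second. By Proposition~\ref{prop:haar}, $\nu=a\mu$ for some $a>0$, that is, $d\rho=ah\,d\mu$. Using in turn Eq.~\eqref{eq:h}, the invariance of $\mu$ under $-I\in O(n)$, and $\rho(O(n))=1$, we get
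\[
a=\nu(O(n))=\int\frac{\mu(dP)}{h(\varphi(P))}=\int h(-P)\,\mu(dP)=\int h\,d\mu=\frac1a.
\]
So $a=1$ and $d\rho=h\,d\mu$. Because $\varphi$ preserves determinants, this restricts to $SO(n)$: if $X$ is uniform on $SO(n)$, then $\varphi(X)$ has density $h$ with respect to the uniform distribution.

It remains to match this with Definition~\ref{def:cayley}. Let $A=C^{-1}(X)$, so that $(I-A)X=I+A$. Multiplying both $I+\kappa X$ and $X+\kappa I$ on the left by $I-A$ gives
\[
\varphi(X)=\big((1+\kappa)I-(1-\kappa)A\big)^{-1}\big((1+\kappa)I+(1-\kappa)A\big)
=C\Big(\frac{1-\kappa}{1+\kappa}A\Big).
\]
Hence $Y=\varphi(X)M$, which by right invariance has density $h(PM^\T)$. This equals $f_n(P;M,\kappa)$, since $\det(I-\kappa Q)=\det(Q^\T-\kappa I)=\det(Q-\kappa I)$ for $Q\in SO(n)$.
\end{proof}

\appsection{The Inverse Cayley Transform Exists Almost Surely}\label{app:null}
Definition~\ref{def:cayley} presupposes the standard fact that $\det(I+X)\neq0$ almost surely. For completeness, we check that this too follows from invariance. For fixed $P\in SO(n)$, consider the rational function
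\[
(v_1,\dots,v_{2n})\mapsto\det(I+R_{v_1}\cdots R_{v_{2n}}P).
\]
The matrix $P^{-1}$ is a product of an even number, at most $n$, of reflections, and we may pad this product with pairs $R_vR_v=I$. The function therefore takes the value $2^n$, and so it is nonzero Lebesgue almost everywhere. By Fubini's theorem, there is a fixed $S=R_{v_1}\cdots R_{v_{2n}}\in SO(n)$ such that $\det(I+SX)\neq0$ almost surely. Since $SX$ has the same law as $X$, the claim follows.

\end{document}
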